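# Recognizing Symmetric Cones among Perfect Cones by Counting Critical Values

Claude

*Autonomous unpublished manuscript*

The critical-value capacity of a closed convex cone $K$ is the largest number of critical values that a linear form can have on the intersection of $K$ with the unit sphere. Let $K$ be self-dual and let $r$ be the largest number of mutually orthogonal rays in $K$. The capacity is then at least $2^r-1$, and we ask which cones attain this bound. If $K$ is perfect (each face is self-dual in its span), or if $r\le 3$, we prove that the bound is attained exactly when $K$ is a symmetric cone. We also show that, in dimension at least three, revolution cones are the only pointed solid cones of capacity three.

*Keywords:* Critical value, cone-sphere intersection, self-dual cone, perfect cone, symmetric cone, Euclidean Jordan algebra.

*2020 Mathematics Subject Classification:* 17C20, 52A20, 58E05, 90C33.

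## 1. Introduction

Let $E$ be a Euclidean space of dimension $n$ with unit sphere $S_E$, and let $K\subseteq E$ be a nonzero closed convex cone with dual cone $K^*$. A point $x\in K\cap S_E$ is *critical for* $y\in E$ if $y-\langle y,x\rangle x\in K^*$. This is the first-order condition for minimizing $\langle y,\cdot\rangle$ on $K\cap S_E$. Seeger [9] studies the set of critical values and the *critical-value capacity*,
$$\mathrm{LCV}(y,K)=\{\langle y,x\rangle: x\text{ is critical for }y\},\qquad \mathfrak a(K)=\sup_{y\in E}\operatorname{card}[\mathrm{LCV}(y,K)].$$
He obtains $\mathfrak a(\mathbb R^n_+)=2^n-1$ and, relying on [10], $\mathfrak a(K)=3$ for a revolution cone in dimension at least three. He attributes the latter low value to the symmetry of the cone. This suggests the opposite question: *does a low capacity force symmetry?*

We study the question for self-dual cones, i.e., cones with $K=K^*$. The *rank* of such a cone is the largest number $r$ of mutually orthogonal unit vectors in it, and an ordered family of $r$ such vectors is a *frame*. A self-dual cone is *perfect* if each of its faces is self-dual in its own span, cf. Barker [2]. It is *symmetric* if its linear automorphisms act transitively on its interior. Symmetric cones are perfect.

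**Theorem 1.1.** *Let $K$ be a self-dual cone of rank $r$.*

(a) *One has $\mathfrak a(K)\ge 2^r-1$, with equality if $K$ is symmetric.*

(b) *Suppose that $K$ is perfect or that $r\le3$. If $\mathfrak a(K)=2^r-1$, then $K$ is symmetric.*

Part (a) is elementary, and our main result is part (b). The classification of symmetric cones [8, Chapter V] gives the following consequence.

**Corollary 1.2.** *Up to linear isometry, the self-dual cones of rank $3$ and capacity $7$ are the products of a ray with a Lorentz cone of dimension at least two, and the cones of positive semidefinite Hermitian $3\times3$ matrices over the reals, the complex numbers, the quaternions, and the octonions.*

**Example 1.3.** For $r\ge3$ and $d\ge1$, consider
$$K=\{(a,u)\in\mathbb R^r_+\times\mathbb R^d:\|u\|\le\sqrt r\,(a_1\cdots a_r)^{1/r}\}.$$
This cone is self-dual by the arithmetic-geometric mean inequality. Its proper faces are rays or proper faces of $\mathbb R^r_+\times\{0\}$, so it is perfect. A boundary point with $u\ne0$ is orthogonal to just one ray of $K$. Hence $K$ has rank $r$ and is not symmetric. Theorem 1.1 yields $\mathfrak a(K)\ge2^r$.

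### 1.1. On earlier characterizations of symmetric cones

The Koecher–Vinberg theorem identifies symmetric cones with cones of squares in Euclidean Jordan algebras. Other known routes to a Jordan structure start from automorphisms attached to every face (Bellissard, Iochum and Lima [5]), from spectrality with conditions on all pure states (Alfsen and Shultz [1]), from spectrality with transitivity on frames (Barnum and Hilgert [3]), or from homogeneity with transitivity on pure states (Barnum, Ududec and van de Wetering [4]).

Theorem 1.1(b) assumes no automorphism and no smoothness of the boundary. Nor does it assume that every extreme ray is generated by a member of a frame. In Example 1.3 all frames lie in one proper subspace, and excluding such behavior by counting critical values is the main difficulty.

The principle that few critical points imply rigidity comes from the theory of tight and taut submanifolds, cf. Cecil and Ryan [7]. There the benchmark is a sum of Betti numbers. Here $K\cap S_E$ is contractible and the benchmark comes from orthogonality.

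## 2. The lower bound and lean cones

We write $\mathbb N_r=\{1,\dots,r\}$. A *splitting* of $y$ is a decomposition $y=x+w$ with $K\ni x\perp w\in K^*$. The positive elements of $\mathrm{LCV}(y,K)$ are exactly the norms $\|x\|$ arising from splittings with $x\neq0$.

Given a frame $(e_1,\dots,e_r)$ of a self-dual cone $K$, a nonempty set $J\subseteq\mathbb N_r$, and indices $i\ne j$, put
$$F_J=\{x\in K: x\perp e_l\text{ for all }l\notin J\},\qquad E_{ij}=\operatorname{span}F_{\{i,j\}}\cap\{e_i,e_j\}^\perp,\qquad m_{ij}=\dim E_{ij}.$$

We use the following facts from [8, Chapters III and IV]. A cone is symmetric if and only if it is the cone of squares of a Euclidean Jordan algebra for which the given inner product is associative. We rescale the product on each simple ideal so that primitive idempotents have norm one. Then:

- **(J1)** The norm of an element is the Euclidean norm of its eigenvalues. Hence, if the least eigenvalue of $x$ is $\lambda>0$, the closed ball of radius $\lambda$ about $x$ lies in the cone.
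- **(J2)** Mutually orthogonal elements of the cone are diagonal in a common Jordan frame, with disjoint supports. In particular, frames in our sense are the Jordan frames.
- **(J3)** The space $\operatorname{span}F_J$ is the subalgebra with unit $\sum_{i\in J}e_i$. It is the orthogonal sum of the lines $\mathbb Re_i$ and the Peirce spaces $E_{ij}$ with $i,j\in J$.
- **(J4)** If $c$ is an idempotent and $\rho>0$, the map acting as $\rho,\sqrt\rho,1$ on the Peirce $1,\frac12,0$-spaces of $c$ is an automorphism of the cone.

For $\lambda\in\mathbb R^r$, let $s_J(\lambda)=[\sum_{j\in J}\lambda_j^2]^{1/2}$. Call $\lambda$ *generic* if its entries are positive and the $2^r-1$ numbers $s_J(\lambda)$ are distinct. Generic vectors are dense in $\mathbb R^r_+$.

**Proof of Theorem 1.1(a).** The lower bound is obtained as in [9, Proposition 2.10]. If $\lambda$ is generic, the partial sums of $y=\sum\lambda_ie_i$ give splittings with $2^r-1$ distinct positive norms.

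Let $K$ be symmetric. If $y\in K$ has eigenvalue vector $\lambda$, then (J2) shows that each positive critical value is some $s_J(\lambda)$. There is no negative one. The value $0$ occurs only if some eigenvalue vanishes, in which case there are at most $2^{r-1}$ values in all. If $y\notin K$, every critical value is negative. Moreau's decomposition theorem then shows that it equals $-\|P_K(-y)\|$, where $P_K$ is the metric projection onto $K$. $\square$

**Definition 2.1.** A self-dual cone $K$ of rank $r$ is *lean* if
$$\mathrm{LCV}\Big(\sum_i\lambda_ie_i,\,K\Big)=\{s_J(\lambda):\emptyset\ne J\subseteq\mathbb N_r\}$$
for every frame and every generic $\lambda$.

Clearly, $\mathfrak a(K)=2^r-1$ implies that $K$ is lean.

**Lemma 2.2.** *Let $K$ be lean, let $(e_1,\dots,e_r)$ be a frame, and put $e=\sum e_i$.*

(a) *One has $\langle e,x\rangle\ge\|x\|$ on $K$, and $e$ does not depend on the frame.*

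(b) *If $r=1$, then $K$ is a ray. If $r=2$, then $K$ is the Lorentz cone $\{x:\langle e,x\rangle\ge\|x\|\}$.*

(c) *If $F_J$ is self-dual in its span, then it is lean of rank $\operatorname{card}J$.*

**Proof.** (a) For generic $\lambda$, the minimum of $\langle\sum\lambda_ie_i,\cdot\rangle$ on $K\cap S_E$ is a critical value, so it is at least $\min_i\lambda_i$. Now let $\lambda\to(1,\dots,1)$. If $e'$ is the sum of another frame, then $\langle e,e'\rangle\ge r=\|e\|\|e'\|$, whence $e'=e$.

(b) The case $r=1$ follows from (a). For $r=2$, part (a) gives an inclusion between two self-dual cones, which must be an equality.

(c) Adjoining $(e_l)_{l\notin J}$ to an orthonormal family in $F_J$ gives one in $K$. So $F_J$ has rank $\operatorname{card}J$, and its frames extend to frames of $K$. Let $y'$ be a generic combination of a frame of $F_J$. Extend it to a generic combination $y$ of the extended frame, with all new coefficients larger than $\|y'\|$. By (a), every critical value of $y'$ on $F_J$ is positive, so it is $\|x\|$ for a splitting $y'=x+w$ in $F_J$. Then $y=x+(w+y-y')$ is a splitting in $K$, and $\|x\|=s_I(\lambda)$ for some $I$. Since $\|x\|\le\|y'\|$, we have $I\subseteq J$. $\square$

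## 3. Two topological tools

In this section $K$ is self-dual, $n\ge3$, and $M=K\cap S_E$. The set $M$ is a topological ball, and sets such as $\{f\le\sigma\}$ are taken in $M$.

All coefficients are in $\mathbb Z_2$. We write $H_*$ for reduced singular homology, $\check H^*$ for reduced Čech cohomology, and $H^*_c$ for cohomology with compact supports. The following facts are standard, cf. [6, 11].

- **(T1)** The Čech cohomology of a compact subset of $M$ is the direct limit of the singular cohomology of its open neighborhoods.
- **(T2)** If $X$ is compact and contractible and $Y\subseteq X$ is closed and nonempty, there is a natural isomorphism $\check H^j(Y)\cong H_c^{j+1}(X\setminus Y)$.
- **(T3)** (Vietoris–Begle.) A proper surjection with contractible fibers between locally compact metric spaces induces an isomorphism on $H_c^*$, and hence on $\check H^*$ when the spaces are compact.
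- **(T4)** (Alexander duality.) If $C$ is a nonempty proper closed subset of the sphere $S^N$, then $H_j(S^N\setminus C)\cong\check H^{N-1-j}(C)$.

**Lemma 3.1.** *Let $y\in\operatorname{int}K$ and $f=\langle y,\cdot\rangle$, and let $\sigma,\tau>0$ satisfy $\sigma^2+\tau^2=\|y\|^2$. If both sets below are nonempty, then*
$$H_j(\{f<\tau\})\cong\check H^{n-3-j}(\{f\le\sigma\}).$$

**Proof.** Assume $\|y\|=1$ and put $R=\tau/\sigma$. The map $v\mapsto(y+v)/\|y+v\|$ identifies the convex body $B=\{v\in y^\perp:y+v\in K\}$ with $M$. Under it, $\{f\le\sigma\}$ becomes $B_1=\{v\in B:\|v\|\ge R\}$ and $\{f<\tau\}$ becomes $B_2=\{v\in B:\|v\|>1/R\}$.

Let $S'\cong S^{n-2}$ be the unit sphere of $y^\perp$, let $\beta$ be the support function of $B$, and put $C=\{u\in S':\beta(u)\ge R\}$. For $u\in S'$ and $\rho\ge0$, self-duality says that $-\rho u\in B$ if and only if $\rho\beta(u)\le1$. Hence $B_2$ is homotopy equivalent to $S'\setminus C$.

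The compact set $\{(v,u)\in B\times S':\langle u,v\rangle\ge R\}$ projects onto $C$ with convex fibers, and onto $B_1$ with spherical caps as fibers. Thus $\check H^*(B_1)\cong\check H^*(C)$ by (T3), and (T4) completes the proof. $\square$

The second tool is a version of the classical minimax principle. Let $O\subseteq M$ be open, let $\mathbb D$ be a closed ball of any dimension (possibly zero), and let $\varphi_0:\mathbb D\to O$ be continuous. Let $\Gamma$ be the set of maps homotopic to $\varphi_0$ in $O$ relative to $\partial\mathbb D$. For a continuous function $g$ on $M$, put
$$\kappa(g)=\inf_{\varphi\in\Gamma}\max_{\mathbb D}\,g\circ\varphi .$$
The functional $\kappa$ is monotone and $1$-Lipschitz for the uniform norm. Hence the conditions
$$g<\kappa(g)\ \text{ on }\varphi_0(\partial\mathbb D),\qquad \{g\le\kappa(g)\}\subseteq O\tag{1}$$
persist under small uniform perturbations of $g$.

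**Lemma 3.2.** *Let $Y\subseteq E$ be nonempty, compact and convex, and suppose that $g(x)=\min_{y\in Y}\langle y,x\rangle$ satisfies* (1). *Then there are $y\in Y$ and a point $x$ critical for $y$ such that $\langle y,x\rangle=g(x)=\kappa(g)$.*

**Proof.** Write $\kappa=\kappa(g)$ and $Y(x)=\{y\in Y:\langle y,x\rangle=g(x)\}$, and suppose that the conclusion fails. By compactness, there is $\delta>0$ such that the compact convex set $Y(x)-g(x)x$ misses $K^*$ for every $x$ in $N=\{|g-\kappa|\le\delta\}$. We may also assume that $g\le\kappa-\delta$ on $\varphi_0(\partial\mathbb D)$ and that $\{g\le\kappa+\delta\}\subseteq O$.

For each $x\in N$, separation gives $v\in K$ with $\langle y-g(x)x,v\rangle\le-2$ for all $y\in Y(x)$. Since $Y(\cdot)$ is upper semicontinuous, a partition of unity yields a continuous map $v:N\to K$ with $\langle y-g(x)x,v(x)\rangle\le-1$ for all $y\in Y(x)$. Taylor's formula then gives $s_0>0$ such that
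$$g\Big(\frac{x+sv(x)}{\|x+sv(x)\|}\Big)\le g(x)-\frac s2\qquad(x\in N,\ 0\le s\le s_0).$$
Move each $x\in N$ along this path for the time $s_0(1-|g(x)-\kappa|/\delta)$, and leave all other points fixed. This homotopy does not increase $g$. With $\delta'=\min\{\delta/2,s_0/8\}$, it sends $\{g\le\kappa+\delta'\}$ into $\{g\le\kappa-\delta'\}$. Applying it to a map $\varphi\in\Gamma$ with $\max g\circ\varphi\le\kappa+\delta'$ contradicts the definition of $\kappa$. $\square$

## 4. Counting dimensions

Sections 4 and 5 carry out an induction step under the following standing assumption.

**(S)** *$K$ is lean of rank $r\ge3$, and $F_J$ is symmetric in its span for every frame and every nonempty $J\subsetneq\mathbb N_r$.*

**Proposition 4.1.** *Under* (S), *every frame satisfies $n\le r+\sum_{i<j}m_{ij}$.*

We shall show that certain sublevel sets have the same cohomology as their intersection with a union of proper faces. That cohomology is accessible through (S), and Lemma 3.1 then detects the ambient dimension.

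Fix a frame and put
$$c=e_1+\dots+e_{r-2},\quad h=e_{r-1}+e_r,\quad G=K\cap h^\perp,\quad L=K\cap c^\perp,\quad W=\operatorname{span}L\cap h^\perp .$$
By Lemma 2.2, $L$ is a Lorentz cone with axis $h$. Its extreme unit vectors form the sphere
$$\Sigma=\{h/2+v:v\in W,\ \|v\|^2=1/2\},$$
of dimension $m=\dim L-2$. For $p\in\Sigma$, put $\bar p=h-p\in\Sigma$. Then $(e_1,\dots,e_{r-2},p,\bar p)$ is a frame. Thus $F_p=K\cap\bar p^\perp$ is symmetric with unit $c+p$, and its span has the Peirce decomposition
$$V_p=\operatorname{span}G\oplus U_p\oplus\mathbb Rp .$$
If $x\in F_p\setminus G$, the projection of $x$ onto $\operatorname{span}L$ lies in $L$ and is orthogonal to $\bar p$, so it is a positive multiple of $p$. Therefore $x$ determines $p$, and does so continuously.

Define
$$\ell(x)=\min_{q\in\Sigma}\langle q,x\rangle,\qquad A=\{\ell=0\}=\bigcup_{p\in\Sigma}(F_p\cap S_E).$$
On $M$ one has $0\le\ell\le\frac12\langle h,\cdot\rangle\le1/\sqrt2$. The compact set $A$ is contractible, because every $F_p$ contains $c$.

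### 4.1. Pushing sublevel sets into faces

We first keep the relevant critical points away from the kinks of $\ell$.

**Lemma 4.2.** *There is $\varepsilon_0>0$ with the following property. Let $a\in G$ with $\|a\|\le\varepsilon_0$, let $t\ge0$, and let $q\in\operatorname{conv}\Sigma$. If $x$ is critical for $a+h+tq$ with value $\sigma\in[1,6/5]$, then $x\notin W^\perp$.*

**Proof.** Pairing $a+h+tq-\sigma x\in K$ with $c$ gives $\langle c,x\rangle\le\langle c,a\rangle$. Also, $\langle h,x\rangle\le\sigma\le6/5$. If the lemma failed, a passage to the limit would give a unit vector $x\in L\cap W^\perp$ with $\langle h,x\rangle\le6/5$. But the only unit vector in $L\cap W^\perp$ is $h/\sqrt2$, for which $\langle h,x\rangle=\sqrt2$. $\square$

Fix $\varepsilon>0$ with $\varepsilon\sqrt{r-2}<\varepsilon_0$ and $\sqrt{2\varepsilon}\le1/(r-2)$. Put
$$f=\langle\varepsilon c+h,\cdot\rangle,\qquad \tau=[1+(r-2)\varepsilon^2]^{1/2}.$$
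Note that $\varepsilon\sqrt{r-2}\le1/2$ and $1<\tau<6/5$.

**Lemma 4.3.** *Let $(f_0,\ell_0)$ be either $(f,\ell)$ or $(f+\langle\bar p,\cdot\rangle,\langle\bar p,\cdot\rangle)$ with $p\in\Sigma$. For every $\sigma\in[1,\tau]$, restriction is an isomorphism*
$$\check H^*(\{f_0\le\sigma\})\longrightarrow\check H^*(\{f_0\le\sigma,\ \ell_0=0\}).$$

**Proof.** Put $f_t=f_0+t\ell_0$. As $s\downarrow\sigma$ and $T\to\infty$, the sets $\{f_0<s\}$ and $\{f_T<s\}$ run through neighborhood bases of the two compact sets in question. By (T1), it suffices to show that $\{f_T<s\}\hookrightarrow O:=\{f_0<s\}$ is a weak homotopy equivalence whenever $1<s<6/5$ and $T>0$.

*Step 1:* Take a map $\varphi_0:\mathbb D\to O$ sending $\partial\mathbb D$ into $\{f_T<s\}$. The function $d(t)=\kappa(f_t)$ is continuous and nondecreasing, and $d(0)<s$. We must show that $d(T)<s$.

Suppose not. Choose $s_1\in(1,s)$ larger than $d(0)$ and than all values of $f_T$ on $\varphi_0(\partial\mathbb D)$, and such that $(s_1,s)$ contains none of the numbers $[1+j\varepsilon^2]^{1/2}$, $0\le j\le r-2$. Then
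$$I=\{t\in(0,T):s_1<d(t)<s\}$$
is a nonempty open interval, and $f_t$ satisfies (1) for every $t\in I$.

*Step 2:* Let $(f_0,\ell_0)=(f,\ell)$ and $t\in I$. Take a generic vector $\lambda=(a_1,\dots,a_{r-2},1,1+t')$ close to $\lambda(t)=(\varepsilon,\dots,\varepsilon,1,1+t)$. Put $a=\sum a_ie_i$ and $g=\langle a+h,\cdot\rangle+t'\ell$.

Apply Lemma 3.2 with $Y=a+h+t'\operatorname{conv}\Sigma$. It gives a point $x$ critical for $a+h+t'q$ with value $\kappa(g)$, where $q$ minimizes $\langle\cdot,x\rangle$ on the ball $\operatorname{conv}\Sigma$. By Lemma 4.2 we have $x\notin W^\perp$, so $q\in\Sigma$. Thus $a+h+t'q=a+\bar q+(1+t')q$ has coordinates $\lambda$ in a frame. Leanness gives $\kappa(g)=s_J(\lambda)$ for some $J$. Letting $\lambda\to\lambda(t)$, we obtain $d(t)=s_J(\lambda(t))$ for some $J$.

Since $1<d(t)<\sqrt2$, the set $J$ contains exactly one of $r-1$ and $r$. The choice of $s_1$ excludes $r-1$. Hence
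$$d(t)=[(1+t)^2+j\varepsilon^2]^{1/2}$$
for some $j\in\{0,\dots,r-2\}$. By continuity, $j$ is constant on $I$, so $d'\ge1/\tau>5/6$ there. But $0\le\ell\le1/\sqrt2$ implies that $d$ is Lipschitz with constant $1/\sqrt2<5/6$. This is a contradiction.

*Step 3:* In the other case, $f_t$ is linear, with coordinates $(\varepsilon,\dots,\varepsilon,1,2+t)$ in the frame $(e_1,\dots,e_{r-2},p,\bar p)$. The same approximation, now with $Y$ a singleton, gives $d(t)=s_J(\varepsilon,\dots,\varepsilon,1,2+t)$ for $t\in I$. No such number lies in $(s_1,s)$, again a contradiction. $\square$

### 4.2. Proof of Proposition 4.1

Put $k_p=\dim F_p-1=\dim G+\dim U_p$. Let $Z_p$ be the intersection of $S_E$ with the relative boundary of $F_p$. It is a topological sphere of dimension $k_p-1$.

Let $\sigma_0=[\tau^2-\varepsilon^2]^{1/2}\ge1$ and $\sigma\in[\sigma_0,\tau)$. On $V_p$ we have $f=\langle\varepsilon c+p,\cdot\rangle$, and $\|\varepsilon c+p\|=\tau$. Consider the open cap
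$$C_p(\sigma)=\{x\in V_p\cap S_E:f(x)>\sigma\}.$$
For $x$ in this cap, $\|\varepsilon c+p-f(x)x\|<\varepsilon$. By (J1), the cap lies in the relative interior of $F_p$. Consequently, $F_p\cap\{f\le\sigma\}$ deformation retracts radially onto $Z_p$.

*Step 1: The spaces $V_p$ and $U_p$ form vector bundles over $\Sigma$.* Put $X_p(\sigma)=\{f+\langle\bar p,\cdot\rangle\le\sigma\}$. By Lemma 4.3, restriction gives $\check H^*(X_p(\sigma))\cong\check H^*(Z_p)$. Fix $\sigma_0<\sigma_1<\sigma_2<\tau$. For $q\in\Sigma$ near $p$,
$$X_p(\sigma_0)\subseteq X_q(\sigma_1)\subseteq X_p(\sigma_2).$$
The composite inclusion induces an isomorphism in cohomology. Hence $\check H^{k_p-1}(X_q(\sigma_1))\ne0$, which forces $k_q=k_p$.

Suppose now that $q\to p$ and that unit vectors $v_q\in V_q$ converge to $v$. By (J1), $c+q+v_q\in F_q$. So $c+p+v\in F_p$, and $v\in V_p$. As the dimension is locally constant, $V_p$ depends continuously on $p$, and so does $U_p$. If $m=0$, the two fibers may have different dimensions.

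*Step 2: A nonvanishing cohomology group.* Fix $p\in\Sigma$. For $\sigma\in[\sigma_0,\tau)$, the set $A\cap\{f>\sigma\}$ is an open disc bundle over $\Sigma$ whose fibers are the caps. Its mod 2 Thom class, taken over the component of $\Sigma$ containing $p$, restricts to the generator of $H_c^{k_p}(C_p(\sigma))$.

Applying (T2) to $A$ and to $F_p\cap S_E$, we get a class in $\check H^{k_p-1}(A\cap\{f\le\sigma\})$ whose restriction to $Z_p$ is nonzero. By Lemma 4.3, this class extends to $\{f\le\sigma\}$. So the fundamental cycle of $Z_p$ does not bound in $\{f\le\sigma\}$. Since $\sigma$ can be arbitrarily close to $\tau$, we conclude that $H_{k_p-1}(\{f<\tau\})\ne0$.

The vector $\varepsilon c+h$ is interior to $K$ by Lemma 2.2(a), and its squared norm is $1+\tau^2$. Lemma 3.1 gives $\check H^{n-2-k_p}(\{f\le1\})\ne0$. Lemma 4.3 and (T2) then give
$$H_c^{\,n-1-k_p}(\Omega)\ne0,\qquad\text{where }\ \Omega=A\cap\{f>1\}.\tag{2}$$

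*Step 3: A vanishing range for $\Omega$.* Since $f\le1/2$ on $G\cap S_E$, each $x\in\Omega$ is a positive multiple of a unique vector $q+u'+a'\in F_q$ with $q\in\Sigma$, $u'\in U_q$, and $a'\in G$. The condition $f(x)>1$ reads
$$(1+\varepsilon\langle c,a'\rangle)^2>1+\|u'\|^2+\|a'\|^2,\tag{3}$$
and it forces $\rho:=\langle c,a'\rangle>0$. Put $u=u'/\sqrt\rho$ and $a=a'/\rho$. By (J4), the membership $q+u'+a'\in F_q$ is equivalent to $q+u+a\in F_q$. Moreover, $\|a\|^2\ge1/(r-2)>\varepsilon^2$, and (3) becomes
$$0<\rho<\frac{2\varepsilon-\|u\|^2}{\|a\|^2-\varepsilon^2}.$$
Thus $\Omega$ is homeomorphic to $(0,1)\times\Omega'$, where
$$\Omega'=\{(q,u,a):(q,u)\in D,\ a\in G,\ \langle c,a\rangle=1,\ q+u+a\in K\}$$
and $D=\{(q,u):q\in\Sigma,\ u\in U_q,\ \|u\|^2<2\varepsilon\}$.

The projection $\Omega'\to D$ is proper and has convex fibers. Each fiber contains $a=c/(r-2)$, by (J1) and the choice of $\varepsilon$. So (T3) gives $H_c^*(\Omega)\cong H_c^*((0,1)\times D)$. By Step 1, the components of $(0,1)\times D$ are manifolds, and their cohomology vanishes above their dimension. Comparing with (2), we obtain
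$$n-1-k_p\le1+m+\max_{q\in\Sigma}\dim U_q .$$
Choose $p$ with $\dim U_p$ minimal. Either $\Sigma$ is connected or $\Sigma=\{e_{r-1},e_r\}$. In both cases,
$$n\le\dim G+\dim L+\dim U_{e_{r-1}}+\dim U_{e_r}.$$
By (J3), the right-hand side equals $r+\sum_{i<j}m_{ij}$. $\square$

## 5. Construction of the Jordan product

The next proof adapts three classical devices: diagonalization by maximizing over frames, the doubly stochastic matrix of the Hoffman–Wielandt inequality, and the use of the Laplacian to recognize a polynomial, as in the work of Cartan and Münzner on isoparametric hypersurfaces, cf. [7].

**Proposition 5.1.** *Under* (S), *the cone $K$ is symmetric.*

**Proof.** *Step 1: Peirce decomposition.* By Lemma 2.2, every frame satisfies
$$F_{\{i,j\}}=\{\alpha e_i+\beta e_j+u:\ \alpha,\beta\ge0,\ u\in E_{ij},\ \|u\|^2\le2\alpha\beta\}.$$
Each $E_{ij}$ is orthogonal to the whole frame. Take two different pairs $\{i,j\}$ and $\{k,l\}$, labeled so that $i\notin\{k,l\}$ and $k\notin\{i,j\}$. For unit vectors $u\in E_{ij}$ and $v\in E_{kl}$, self-duality gives
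$$0\le\big\langle e_i+su+\tfrac{s^2}2e_j,\ e_k\pm sv+\tfrac{s^2}2e_l\big\rangle=\pm s^2\langle u,v\rangle+O(s^4).$$
Hence $u\perp v$. Proposition 4.1 now yields the orthogonal decomposition
$$E=\bigoplus_i\mathbb Re_i\ \oplus\ \bigoplus_{i<j}E_{ij}.\tag{4}$$

The frames form a compact set, on which each $m_{ij}$ is upper semicontinuous. Indeed, a unit vector $u$ lies in $E_{ij}$ if and only if it is orthogonal to the frame and $e_i+e_j+u\in K$, and this is a closed condition. By (4), the sum of the $m_{ij}$ is constant. So each of them is locally constant.

*Step 2: Spectral decomposition.* For $u\in E_{ij}$ with $\|u\|^2=2$, we *rotate* a frame by setting
$$e_i(\theta)=\cos^2\theta\,e_i+\sin^2\theta\,e_j+\sin\theta\cos\theta\,u,\qquad e_j(\theta)=e_i+e_j-e_i(\theta),$$
and keeping the other vectors fixed. This is a path of frames with $e_i'(0)=u=-e_j'(0)$. At $\theta=\pi/2$ it interchanges $e_i$ and $e_j$. By local constancy, $m_{ij}>0$ therefore implies $m_{ik}=m_{jk}$ for all $k\ne i,j$. Consequently, the vector
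$$z=\sum_i\Big(2+\sum_{j\ne i}m_{ij}\Big)e_i$$
is a continuous function of the frame that is invariant under rotations. Fix one of its values, and let $\mathcal F$ be the compact set of frames having this value.

Given $x\in E$, maximize $\sum_i i\,\langle x,e_i\rangle$ over $\mathcal F$. Differentiating along rotations shows that $x\perp E_{ij}$ for all $i\neq j$ at a maximizer. By (4),
$$x=\sum_i\lambda_ie_i\quad\text{for some frame in }\mathcal F.\tag{5}$$
By self-duality, $x\in K$ if and only if all the $\lambda_i$ are nonnegative.

*Step 3: Squaring.* Let $x=\sum\lambda_ie_i$ and $\tilde x=\sum\tilde\lambda_j\tilde e_j$ be as in (5). By Lemma 2.2(a), the matrix $\pi_{ij}=\langle e_i,\tilde e_j\rangle$ is doubly stochastic. Hence, for $k=1,2$,
$$\Big\|\sum_i\lambda_i^ke_i-\sum_j\tilde\lambda_j^k\tilde e_j\Big\|^2=\sum_{i,j}\pi_{ij}(\lambda_i^k-\tilde\lambda_j^k)^2 .$$
It follows that $Q(x)=\sum\lambda_i^2e_i$ is well defined and locally Lipschitz. Put $\Theta(x)=\frac13\langle Q(x),x\rangle$. Then
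$$\Theta(\tilde x)-\Theta(x)-\langle Q(x),\tilde x-x\rangle=\tfrac13\sum_{i,j}\pi_{ij}(\tilde\lambda_j-\lambda_i)^2(\tilde\lambda_j+2\lambda_i)=O(\|\tilde x-x\|^2),$$
so $\nabla\Theta=Q$.

If $Q$ is differentiable at $x$, then for any representation (5),
$$Q'(x)e_i=2\lambda_ie_i,\qquad Q'(x)u=(\lambda_i+\lambda_j)u\quad(u\in E_{ij}).\tag{6}$$
The first formula follows by varying $\lambda_i$. If $\lambda_i\ne\lambda_j$, the second follows by rotating the frame. If $\lambda_i=\lambda_j$, then $x$ is also diagonal in the rotated frames, and the second formula follows from the first because $u=e_i(\pi/4)-e_j(\pi/4)$ when $\|u\|^2=2$.

*Step 4: The product.* By Rademacher's theorem, (4) and (6), we have $\Delta\Theta(x)=\langle z,x\rangle$ almost everywhere. Since $\nabla\Theta$ is locally Lipschitz, this also holds in the sense of distributions. By Weyl's lemma, $\Theta$ is smooth on all of $E$. Being positively homogeneous of degree three, it is a cubic form.

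Hence $x\circ\tilde x=\frac12Q'(x)\tilde x$ is a commutative bilinear product with $x\circ x=Q(x)$, and the inner product is associative for it. Formula (6) now holds everywhere. It shows that $e=\sum e_i$ is a unit. It also shows that the multiplications by $x$ and by $x\circ x$ are both scalar on each summand of (4). These two operators therefore commute, which is the Jordan identity. By (5), the cone of squares is $K$. $\square$

**Proof of Theorem 1.1(b) for perfect cones and for $r\le2$.** The cone $K$ is lean, so Lemma 2.2(b) settles $r\le2$. We show by induction on $r$ that every lean perfect cone is symmetric. If $r\ge3$, each $F_J$ with $J\subsetneq\mathbb N_r$ is perfect in its span, and it is lean of smaller rank by Lemma 2.2(c). Thus (S) holds, and Proposition 5.1 applies. $\square$

## 6. Beyond perfection

It remains to derive (S) in rank three without assuming that $K$ is perfect. We begin with a converse to [9, Proposition 2.11]. Its proof is a conic variant of the usual argument that a taut sphere is round, cf. [7].

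For a pointed solid cone $F$ in a space of dimension at least two, let $\mu(y)$ and $\nu(y)$ be the minimum and the maximum of $\langle y,\cdot\rangle$ over the unit vectors of $\partial F$.

**Proposition 6.1.** *Let $F$ be as above. For every $y\in\operatorname{int}F$, the numbers $\mu(y)\le\nu(y)<\|y\|$ are critical values. If $F$ is not a revolution cone, then some $y\in\operatorname{int}F$ has a critical value strictly between $\mu(y)$ and $\nu(y)$. In particular, in dimension at least three, $\mathfrak a(F)=3$ if and only if $F$ is a revolution cone.*

**Proof.** Let $y\in\operatorname{int}F$ be a unit vector. The point $y$ is critical for itself, and $\mu(y)$ is the global minimum over the unit vectors of $F$. The cone $F$ contains the spherical cap on which $\langle y,\cdot\rangle\ge\nu(y)$, and $0<\nu(y)<1$ since $F$ is pointed. Let $x\in\partial F$ attain $\nu(y)$, and take a unit vector $w\in F^*$ orthogonal to $x$. Then $w$ also supports the cone over the cap at $x$, so it is a positive multiple of $y-\nu(y)x$. Thus $\nu(y)$ is critical. Note also that $\mu(y)=\nu(y)$ forces $F$ to be the cone over the cap.

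Suppose that $F$ is not a revolution cone. For $0<\theta<\pi$, the point $x$ is critical for $y_\theta=\cos\theta\,x+\sin\theta\,w$, with value $\cos\theta$. The angles with $y_\theta\in\operatorname{int}F$ form an interval $(0,\theta_1)$. On this interval, the conditions $\cos\theta=\nu(y_\theta)$ and $\cos\theta=\mu(y_\theta)$ define disjoint relatively closed sets. The first is nonempty. It is not the whole interval, because $\nu(y_\theta)\to1$ as $\theta\to\theta_1$. By connectedness, some $\theta$ lies in neither set, and so $\mathfrak a(F)\ge4$. That revolution cones have capacity three is [9, Proposition 2.11]. $\square$

**Proposition 6.2.** *Let $K$ be self-dual and $q\in K\cap S_E$. If $F=K\cap q^\perp$ has dimension at least two and is not a revolution cone in its span, then $\mathfrak a(K)\ge9$.*

**Proof.** Let $X=\operatorname{span}F$, let $P$ be the metric projection of $E$ onto $F$, and put $R=2P-\mathrm{Id}$. By Moreau's theorem, the splittings $y=x+w$ relative to $F$ correspond to the solutions $z=x-w$ of $R(z)=y$, with $x=Pz$. On $E=X\oplus X^\perp$, the map $R$ is the product of $R|_X$ and $-\mathrm{Id}$.

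*Step 1:* We work in $X$. Since $F\subseteq F^*$, we have $\mu>0$ on the relative interior $\operatorname{ri}F$. By Proposition 6.1, the open set
$$N=\{z\in X: Rz\in\operatorname{ri}F,\ \mu(Rz)<\|Pz\|<\nu(Rz)\}$$
is nonempty. We claim that $R(N)$ has positive measure in $X$.

For $\alpha>0$, put $S_\alpha z=z+(\alpha-1)Pz$. Then $PS_\alpha=\alpha P$, so $RS_\alpha=(\alpha+1)P-\mathrm{Id}$. Take a ball $B$ in $X$ such that $S_\alpha(B)\subseteq N$ for all $\alpha$ near $1$. Wherever $P$ is differentiable, $\det[(\alpha+1)P'(z)-\mathrm{Id}]$ is a nonzero polynomial in $\alpha$. By the theorems of Rademacher and Fubini, there is $\alpha$ near $1$ for which $RS_\alpha$ has nonzero Jacobian almost everywhere on $B$. The area formula proves the claim.

The area formula also shows that, for almost every $y\in X$, the map $R$ has an invertible derivative at every point of $R^{-1}(y)$. Fix such a vector $y\in R(N)$. The equation $R(z)=y$ has five solutions with distinct values of $\|Pz\|$, namely $0$, $\mu(y)$, an intermediate value, $\nu(y)$, and $\|y\|$. At each of them, $R:E\to E$ has local Brouwer degree $\pm1$.

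*Step 2:* Put $P_T(z)=P_K(z-Tq)$. This point minimizes $\frac12\|x-z\|^2+T\langle q,x\rangle$ over $x\in K$, so $P_T\to P$ pointwise as $T\to\infty$. The convergence is locally uniform because the maps are nonexpansive. By stability of the degree, for large $T$ the equation $2P_T(z)-z=y$ has a solution arbitrarily near each of the five solutions above.

For such a solution, $x=P_T(z)$ and $w=x-z+Tq$ form a splitting of $y+Tq$ in $K$. Since $K$ is self-dual, the roles of $x$ and $w$ can be exchanged. The five norms $\|x\|$ are distinct and remain bounded. The five norms $\|w\|=[\|y\|^2+T^2-\|x\|^2]^{1/2}$ are distinct and tend to infinity. So at least nine of these ten numbers are distinct positive elements of $\mathrm{LCV}(y+Tq,K)$. $\square$

**Proof of Theorem 1.1(b) for $r=3$.** Let $\mathfrak a(K)=7$. By Proposition 6.2, each $F_{\{i,j\}}$ is a revolution cone in its span. It contains two orthogonal unit vectors and no pair forming an obtuse angle. Its half-aperture is therefore $\pi/4$, so it is a Lorentz cone. Each $F_{\{i\}}$ is then a ray. Thus (S) holds, and Proposition 5.1 applies. $\square$

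We do not know whether perfection can be dropped from Theorem 1.1(b) when $r\ge4$. By Lemma 2.2(c) and Proposition 5.1, it would be enough to show that $\mathfrak a(K)=2^r-1$ forces the faces $F_J$ of all frames to be self-dual in their spans.
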